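# Order of the ground-state phase transition in the two-dimensional one-component plasma for observables with bulk singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scaled cumulant generating function $J(s)$ of a linear statistic $N^{-1}\sum_k f(x_k)$ of the 2D one-component plasma, for $N\to\infty$, small $s$ and any $\beta>0$. The droplet is regular with analytic boundary, but need not be symmetric or connected. The function $f$ is continuous, has finite Dirichlet energy in the droplet, is analytic near its edge, and grows no faster than the potential. We prove that the order of the singularity of $J$ at $s=0$ is the critical exponent $\gamma$ for which $f\in W^{2-2/\gamma,\gamma}$, provided this exponent is not an even integer or $\Delta f$ is bounded on one side. If the singularities of $f$ are finitely many positively curved analytic cones, with the potential analytic at their tips, the transition is of fourth order. The jump of $J^{(4)}$ then depends only on the cones and on the density at their tips. We also show that a hole can open in the plasma while $J$ remains analytic.

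***Introduction.*** Equal charges that repel logarithmically in a confining field form the two-dimensional one-component plasma (2D-OCP). The model describes vortices in superconductors and, at $\beta=2$, the eigenvalues of random normal matrices [1]. With an external potential $V$, the law of the positions $x_1,\dots,x_N\in\mathbb R^2\simeq\mathbb C$ is

$$\mathbb P_\beta=\frac{e^{-\beta H}}{\mathcal Z_{N,\beta}},\qquad H=-\frac12\sum_{i\ne j}\log|x_i-x_j|+N\sum_kV(x_k).\tag{1}$$

Large deviations of an observable $A_N=N^{-1}\sum_kf(x_k)$ are described by the scaled cumulant generating function

$$J(s)=-\lim_{N\to\infty}\frac1{\beta N^2}\log\big\langle e^{-\beta sN^2A_N}\big\rangle .\tag{2}$$

Cunden, Maltsev and Mezzadri [2] computed $J$ for $V=|x|^2/2$ and $f=|x|$. They found a fourth-order transition at the ground state, $J^{(4)}(0^-)-J^{(4)}(0^+)=1$, where the support of the plasma changes from a disk to an annulus. They asked whether this transition is universal.

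This paper answers the question for regular droplets and observables whose singularities lie in the bulk. We estimate the singular part of $J$ from both sides, with no assumption on the shape of the singular set. We then prove the fourth-order law, with its amplitude, for non-radial potentials and anisotropic cones.

The earlier results on this transition that we know of rely on rotational symmetry. Cunden, Mezzadri and Vivo [3] solved the case $V=|x|^2/2$, $f=|x|^p$. For $0<p<2$, the first discontinuous derivative has order $\lceil4/(2-p)\rceil$. Smooth radial observables were studied in [4], microscopic radial ones in [5], and the third-order transition at a radial hard wall in [6]. Without symmetry, Bourgade, Le Doussal and Schehr [7] derived the third and fourth cumulants of smooth observables, rigorously for analytic data at $\beta=2$. Smooth observables open no hole at small $s$, so they do not exhibit the transition.

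***Results.*** Write $U^\mu(x)=-\int\log|x-y|\,d\mu(y)$ and $H_Q[\mu]=\frac12\int U^\mu d\mu+\int Q\,d\mu$. Suppose $Q$ is continuous and $Q(x)/\log|x|\to\infty$. Then $H_Q$ has a unique minimizer among probability measures, and it is compactly supported [8]. Moreover, for the gas in the potential $Q$ one has $-(\beta N^2)^{-1}\log\mathcal Z_{N,\beta}\to\min H_Q$ [1, 9].

We assume the following throughout.

**(V)** $V$ is continuous and $V(x)/\log|x|\to\infty$. The minimizer of $H_V$ is $\mu_0=\rho\,1_\Sigma\,dx$ with $\rho=\Delta V/2\pi$. The droplet $\Sigma$ is the closure of its interior $D$ and is bounded by finitely many disjoint analytic Jordan curves. The potential is $C^2$ near $\Sigma$ and real-analytic near $\partial\Sigma$, and $\rho>0$ on $\Sigma$. For a constant $c_0$, the function $\zeta=V+U^{\mu_0}-c_0$ vanishes on $\Sigma$ and is positive elsewhere.

**(F)** $f$ is continuous, $|f|\le C(1+|V|)$, $f$ is real-analytic near $\partial\Sigma$, and $\nabla f\in L^2(D)$.

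For small $s$ and every $\beta>0$ we then have $J(s)=\min H_{V+sf}-\min H_V$.

The *order* of $J$ is the supremum of the $\gamma$ such that $J$ equals some polynomial up to $O(|s|^\gamma)$ as $s\to0$. Let $\gamma(f)$ be the supremum of the $\gamma>2$ for which

$$\iint_{D\times D}\left(\frac{|\nabla f(x)-\nabla f(y)|}{|x-y|}\right)^{\gamma}dx\,dy<\infty ,\tag{3}$$

with $\gamma(f)=2$ if there are none. Condition (3) says that $f\in W^{2-2/\gamma,\gamma}(D)$.

Fix $\chi\in C_c^\infty(D)$ equal to $1$ near all points of $D$ where $f$ is not analytic, and put $g=\chi f$. With $P_\tau=e^{\tau\Delta}$, define

$$W(\lambda)=\int_0^\infty\!\!\int_{\mathbb R^2}\big(|P_\tau\Delta g|-\lambda\big)_+^2\,dx\,d\tau .\tag{4}$$

This function is nonincreasing, and $W(0)=\frac12\|\nabla g\|_2^2$. Fix also $0<b_-<\min_\Sigma\Delta V$ and $b_+>\max_\Sigma\Delta V$.

**Theorem 1.** *Assume (V) and (F). On some interval $|s|\le s_0$ we have $J=J_{\rm reg}+E$, where $J_{\rm reg}$ is real-analytic, $E\ge0$, $E(0)=0$, and*

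$$\frac{s^2}{2\pi}\,W\!\Big(\frac{b_+}{|s|}\Big)\le E(s)+E(-s)\le s^2\,W\!\Big(\frac{b_-}{8|s|}\Big).\tag{5}$$

*For every $\gamma>2$, the integral $\int_{-s_0}^{s_0}E(s)|s|^{-\gamma-1}ds$ is finite if and only if (3) holds. The order of $J$ is at least $\gamma(f)$. It equals $\gamma(f)$ if $\gamma(f)$ is not an even integer, or if the distribution $\Delta f$ is bounded above or below in $D$.*

The theorem explains the exponent found in [2]. For $f=|x-a|$ with $a\in D$, the quotient in (3) is homogeneous of degree $-1$ about $(a,a)$. Hence $\gamma(f)=4$, the dimension of $D\times D$. For $|x-a|^p$ with $0<p<2$ one gets $\gamma(f)=4/(2-p)$, so the exponents of [3] hold whenever (V) and (F) do. The theorem also covers singularities on curves and on fractal sets.

To describe the amplitude we use the obstacle problem. For a bounded open set $O$ and $F\in H^{-1}(O)$, let $u[F]$ be the minimizer of

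$$\tfrac12\int|\nabla u|^2+\langle F,u\rangle\quad\text{over } u\in H^1_0(O),\ u\ge0 .\tag{6}$$

For a bounded function $\omega(\theta)$ on the circle, put $Y_\omega=u[2-\omega(\theta)/r]$ on a large centred disk. We will see that $Y_\omega$ does not depend on the disk. Set

$$\mathcal C(\omega)=\frac6\pi\int|\nabla Y_\omega|^2 .$$

**Theorem 2.** *Assume (V) and (F), and let $a_1,\dots,a_m\in D$ with $m\geq1$. Suppose that the distribution $\Delta f$ is a function on $D$, bounded outside every neighbourhood of these points. Suppose also that $r\Delta f(a_j+re^{i\theta})\to\omega_j(\theta)$ uniformly as $r\to0$, with $\omega_j$ bounded.*

*(a) The singular part satisfies*

$$\lim_{s\to0^\pm}\frac{E(s)}{s^4}=\frac1{24}\sum_j\frac{\mathcal C(\mp\omega_j)}{(\pi\rho(a_j))^2}.\tag{7}$$

*(b) Suppose further, for each $j$, that $V$ is analytic near $a_j$, that $f(a_j+re^{i\theta})$ extends analytically in $(r,\theta)$ across $r=0$, and that $\omega_j>0$. Then on each side of $0$, $J$ coincides with a function analytic at $0$. It is $C^3$ near $0$, and*

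$$J^{(4)}(0^-)-J^{(4)}(0^+)=\sum_j\frac{\mathcal C(\omega_j)}{(\pi\rho(a_j))^2}>0 .\tag{8}$$

*(c) If $\omega$ has mean $\bar\omega>0$, then $\mathcal C(\omega)\ge\bar\omega^4$, with equality exactly when $\omega$ is constant. For the cone $\sqrt{x\cdot Mx}$, with $M$ positive definite, $\mathcal C=(\frac12\operatorname{tr}M)^3/\sqrt{\det M}$.*

For the mean distance to a bulk point $a$, the jump (8) is $(\pi\rho(a))^{-2}$, whatever the shape of the droplet. The circular law has $\rho=1/\pi$, which gives the value $1$ of [2].

***Derivation.*** We separate the motion of the edge, which is analytic in $s$, from the holes in the bulk, which carry the whole singularity. Two standard tools are used.

First, let $\mu$ and $\nu$ be compactly supported probability measures of finite energy. If $Q+U^\mu-c$ vanishes $\mu$-a.e., expanding the energy gives

$$H_Q[\nu]=H_Q[\mu]+\int(Q+U^\mu-c)\,d\nu+\frac1{4\pi}\int|\nabla U^{\nu-\mu}|^2.\tag{9}$$

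If also $Q+U^\mu\ge c$ everywhere, then $\mu$ is the minimizer.

Second, $u=u[F]$ is characterized in $H^1_0(O)$ by

$$u\ge0,\qquad F-\Delta u\ge0,\qquad\langle F-\Delta u,u\rangle=0 .\tag{10}$$

The map $F\mapsto u[F]$ is Lipschitz from $H^{-1}$ to $H^1_0$. The comparison principle states that $u[F]\le v$ whenever $v\in H^1(O)$, $v\ge0$ and $\Delta v\le F$. See [10] for these facts. The passage from $F$ to $F-\Delta u$ is known as partial balayage [11].

*1. Moving an analytic boundary.* Serfaty and Serra [12] proved that regular free boundaries are twice differentiable in a parameter, and simply connected analytic droplets are deformed in [7]. We need analytic dependence for arbitrary connectivity. Fix $\alpha\in(0,1)$ and write $\partial=\frac12(\partial_1-i\partial_2)$.

**Lemma 1.** *Let $\Omega$ be a bounded domain with outer normal $n$, whose boundary $\Gamma$ consists of disjoint analytic Jordan curves $\Gamma_0,\dots,\Gamma_k$. Let $Q_t(x)$ be real-analytic in $(t,x)$ near $\{0\}\times\Gamma$, with $Q_0=|\nabla Q_0|=0$ and $\Delta Q_0>0$ on $\Gamma$.*

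*For small $t$ there are a domain $\Omega_t=\Phi_t(\Omega)$, with boundary $\{x+\eta_t(x)n(x):x\in\Gamma\}$, and a harmonic function $w_t$ on it, such that $Q_t-w_t$ and its gradient vanish on $\partial\Omega_t$. The functions $\eta_t$, $\Phi_t-\mathrm{id}$ and $(\nabla w_t)\circ\Phi_t$ are analytic in $t$ with values in $C^{2,\alpha}$, and vanish at $t=0$. Moreover $\sup|w_t|\to0$ as $t\to0$, and $Q_t-w_t>0$ in $\Omega_t$ within a fixed distance of $\Gamma$.*

*Proof.* We start with an observation. Let $B$ be a complex harmonic function on a bounded $C^{2,\alpha}$ domain, of class $C^2$ up to the boundary. Suppose that $\operatorname{Re}\bar\partial B$ is constant on each boundary curve and zero on one of them. Suppose also that $\operatorname{Re}\oint B\,dz=0$ on each curve. Then $B=\partial w$ for a real harmonic function $w$.

Indeed, $q=\bar\partial B$ is antiholomorphic, so $\operatorname{Re}q$ has zero flux through each curve. Green's formula gives $\nabla\operatorname{Re}q=0$, hence $q$ is an imaginary constant. The real part of Stokes' formula $2i\int q=\oint B\,dz$ shows that $q=0$. Thus $B$ is holomorphic, and $w=2\operatorname{Re}\int B\,dz$ is single-valued.

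Let $\mathcal H$ denote harmonic extension to $\Omega$. For small real $\eta\in C^{2,\alpha}(\Gamma)$, the map $\Phi=\mathrm{id}+\mathcal H[\eta n]$ is a diffeomorphism of $\bar\Omega$ onto its image. Let $B$ be harmonic on $\Phi(\Omega)$ with boundary values $\partial Q_t$. Choose smooth arcs $\ell_j\subset\bar\Omega$ from $\Gamma_0$ to $\Gamma_j$, for $1\le j\le k$. Let $p_j$ be the value of $Q_t$ at the end of $\Phi(\ell_j)$, minus its value at the start, minus $2\operatorname{Re}\int_{\Phi(\ell_j)}B\,dz$. For $c\in\mathbb R^k$ define

$$G(t,\eta,c)=\Big((\operatorname{Re}\bar\partial B)\circ\Phi|_\Gamma-\sum_{j=1}^kc_j1_{\Gamma_j},\ p_1,\dots,p_k\Big)\in C^{1,\alpha}(\Gamma)\times\mathbb R^k .$$

The map $G$ is analytic near $0$. The boundary data $\partial Q_t(x+\eta n)$ are a convergent power series in the Banach algebra $C^{2,\alpha}(\Gamma)$. The pulled-back Dirichlet problem has coefficients analytic in $\eta$, and it is invertible at $\eta=0$ by Schauder theory [13].

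At the origin $B=0$ and $G=0$. Since $D^2Q_0=(\Delta Q_0)\,n\otimes n$ on $\Gamma$, the derivative of $G$ with respect to $(\eta,c)$ is

$$(\eta,c)\mapsto\Big(\operatorname{Re}\bar\partial\dot B|_\Gamma-\sum_jc_j1_{\Gamma_j},\ \Big(-2\operatorname{Re}\int_{\ell_j}\dot B\,dz\Big)_j\Big),$$

where $\dot B=\mathcal H[\varphi\bar n]$ and $\varphi=\frac12\eta\,\Delta Q_0$.

This derivative is Fredholm of index zero. To see this, extend $\bar n$ smoothly to $\bar\Omega$. The function $\dot B-\bar n\mathcal H[\varphi]$ vanishes on $\Gamma$ and has Laplacian in $C^{1,\alpha}$, so its $C^{3,\alpha}$ norm is at most $C\|\varphi\|_{C^{2,\alpha}}$. Hence $\operatorname{Re}\bar\partial\dot B|_\Gamma=\frac12(\partial_n\mathcal H[\varphi]+\varphi)$ up to a compact operator. The right side defines an isomorphism $C^{2,\alpha}(\Gamma)\to C^{1,\alpha}(\Gamma)$, by unique solvability of the Robin problem [13, Theorem 6.31].

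The derivative is also injective. The form $\dot B\,dz$ is imaginary along $\Gamma$. For an element of the kernel, the observation therefore gives $\dot B=\partial w$, so $c=0$, and $w$ is constant on each $\Gamma_j$. The last $k$ equations make these constants equal. Hence $\dot B=0$ and $\eta=0$.

The analytic implicit function theorem now solves $G=0$ for $(\eta_t,c_t)$. Since $2\operatorname{Re}\oint\partial Q_t\,dz=\oint dQ_t=0$, the observation gives $B=\partial w_t$. Thus $\nabla(Q_t-w_t)=0$ on $\partial\Omega_t$. The equations $p_j=0$ allow us to normalize $w_t$ so that $w_t=Q_t$ on all of $\partial\Omega_t$.

The maximum principle gives $\sup|w_t|\to0$. Also $D^2w_t\to0$ uniformly, so $Q_t-w_t$ is strictly convex along the normals to $\Gamma$ in a fixed collar. This proves its positivity there. ∎

*2. The edge.* Put $\tilde f=f-g$ and $\tilde V_s=V+s\tilde f$. The function $\tilde f$ is smooth near $\Sigma$ and analytic near $\partial\Sigma$.

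Let $\Omega$ be a component of $\mathbb R^2\setminus\Sigma$. There $\zeta-V$ is harmonic with analytic boundary values, so it continues harmonically across $\partial\Omega$. Let $\zeta^e$ be the resulting continuation of $\zeta|_\Omega$. Since $\zeta$ is $C^1$ near $\Sigma$, we have $\zeta^e=|\nabla\zeta^e|=0$ and $\Delta\zeta^e=\Delta V>0$ on $\partial\Omega$.

Apply Lemma 1 to $Q_s=\zeta^e+s\tilde f$. For the unbounded component, first apply the map $z\mapsto1/(z-z_0)$ with $z_0\in D$. The resulting $w_s$ is then bounded at infinity.

Let $\Sigma_s$ be the complement of the deformed components. Define $\tilde\zeta_s=\zeta^e+s\tilde f-w_s$ on these components, and $\tilde\zeta_s=0$ on $\Sigma_s$. For small $s$ we have $\tilde\zeta_s\ge0$. Near the edge this follows from Lemma 1. Away from $\Sigma$ it follows from $\zeta\ge c(1+|V|)$, condition (F), and $\sup|w_s|\to0$.

The function $\tilde\zeta_s-\tilde V_s$ is $C^1$, has Laplacian $-1_{\Sigma_s}\Delta\tilde V_s$, and equals $-\log|x|+O(1)$ at infinity. By Liouville's theorem,

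$$\tilde\mu_s=\frac{\Delta\tilde V_s}{2\pi}1_{\Sigma_s}dx$$

has mass one, and $\tilde\zeta_s=\tilde V_s+U^{\tilde\mu_s}-c_s$ for a constant $c_s$. By (9), $\tilde\mu_s$ minimizes $H_{\tilde V_s}$.

The integral $\int\tilde f\,d\tilde\mu_s$ is analytic in $s$. Indeed, it is an affine function of $s$ plus collar terms $\int_\Gamma\int_0^{\eta_s(x)}$ with analytic integrands. It is also a supergradient at $s$ of the concave function $\tilde J(s)=\min H_{\tilde V_s}-\min H_V$. Hence it equals $\tilde J'(s)$, and $\tilde J$ is analytic.

*3. The bulk.* On $D$ put $F_s=\Delta(V+sf)=\Delta\tilde V_s+s\Delta g$ and $u_s=u[F_s]$. For small $s$ we have $b_-\le\Delta\tilde V_s\le b_+$ on $\Sigma$.

Take $0\le\chi_1\in C_c^\infty(D)$ equal to $1$ on $\operatorname{supp}g$, and let $K=\operatorname{supp}\chi_1$. The function $v=sg+|s|\,\|g\|_\infty\chi_1$ is nonnegative, and $\Delta v\le F_s$ for small $s$. By comparison, $u_s$ is supported in $K$. We extend it by zero and set

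$$\mu_s=\tilde\mu_s+\frac1{2\pi}\Delta(sg-u_s).$$

Near $K$ this equals $(F_s-\Delta u_s)/2\pi\ge0$, and off $K$ it equals $\tilde\mu_s$. So $\mu_s$ is a probability measure on $\Sigma_s$.

Choose the representative $u_s=sg+U^{\mu_s}-U^{\tilde\mu_s}$. It is a superharmonic function plus a continuous one, so it is the pointwise limit of its radial mollifications $u^\varepsilon$. Hence $u_s\ge0$ everywhere. By Fatou's lemma and (10),

$$2\pi\int u_s\,d\mu_s\le\lim_{\varepsilon\to0}\langle F_s-\Delta u_s,u^\varepsilon\rangle=0 .$$

Therefore $V+sf+U^{\mu_s}-c_s=\tilde\zeta_s+u_s$ is nonnegative and vanishes $\mu_s$-a.e. It follows that $\mu_s$ has finite energy and minimizes $H_{V+sf}$. Applying (9) with $Q=\tilde V_s$ gives

$$J(s)=\tilde J(s)+\frac1{4\pi}\int|\nabla(sg-u_s)|^2+s\int g\,d\tilde\mu_s-\frac s{2\pi}\int\nabla g\cdot\nabla(sg-u_s).$$

Completing the square, we obtain $J=J_{\rm reg}+E$ with

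$$J_{\rm reg}(s)=\tilde J(s)+\frac s{2\pi}\int g\,\Delta\tilde V_s-\frac{s^2}{4\pi}\int|\nabla g|^2,\qquad E(s)=\frac1{4\pi}\int|\nabla u_s|^2.\tag{11}$$

The function $J_{\rm reg}$ is analytic by step 2.

*4. The size of $E$.* The upper bound rests on the following inequality. It is related to the interpolation theory between $L^1$ or $BV$ and Sobolev spaces, developed with wavelets in [14]. Our proof uses instead a discrete form of Barenblatt's elasto-plastic filtration equation [15].

**Lemma 2.** *For $0\le u\in L^1\cap H^1(\mathbb R^2)$ and $\lambda\ge0$,*

$$|\langle\Delta g,u\rangle|\le8\lambda\|u\|_1+\tfrac4{\sqrt3}\,W(\lambda)^{1/2}\|\nabla u\|_2 .$$

*Proof.* Fix $\varepsilon>0$ and let $P=P_\varepsilon$. Starting from $v_0=u$, define

$$d_n=Pv_n-v_n,\qquad\delta_n=\min(d_n,d_n/2),\qquad v_{n+1}=v_n+\delta_n .$$

Then $v_{n+1}=\min\{Pv_n,\frac12(v_n+Pv_n)\}\ge0$. Since $\int d_n=0$, we have $\int\delta_n=-\frac14\|d_n\|_1$.

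The quadratic form $\mathcal D(v)=\langle v,v-Pv\rangle$ satisfies $0\le\mathcal D(v)\le\|v\|_2^2$ and $\mathcal D(u)\le\varepsilon\|\nabla u\|_2^2$. Hence

$$\mathcal D(v_{n+1})-\mathcal D(v_n)\le-2\langle d_n,\delta_n\rangle+\|\delta_n\|_2^2\le-\tfrac34\|d_n\|_2^2 .$$

Summing the losses of mass and of energy gives

$$\sum_n\|d_n\|_1\le4\|u\|_1,\qquad\sum_n\|d_n\|_2^2\le\tfrac43\varepsilon\|\nabla u\|_2^2 .\tag{12}$$

Put $M_n=P^{n+1}\Delta g$. Since $P$ is symmetric,

$$\langle M_{n+1},v_{n+1}\rangle-\langle M_n,v_n\rangle=\langle M_{n+1},\delta_n\rangle+\langle M_n,d_n\rangle .$$

Now $\|M_n\|_\infty\to0$ and $\|v_n\|_1\le\|u\|_1$, so telescoping yields

$$|\langle M_0,u\rangle|\le\sum_n\int(|M_n|+|M_{n+1}|)\,|d_n| .\tag{13}$$

By Jensen's inequality, the inner integral in (4) is nonincreasing in $\tau$. Therefore $\varepsilon\sum_n\|(|M_n|-\lambda)_+\|_2^2\le W(\lambda)$. Insert $|M_n|\le\lambda+(|M_n|-\lambda)_+$ in (13), and use (12) and the Cauchy–Schwarz inequality. This proves the stated bound for $\langle P_\varepsilon\Delta g,u\rangle$. Let $\varepsilon\to0$. ∎

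*Proof of Theorem 1.* By (10),

$$\|\nabla u_s\|_2^2=-\langle F_s,u_s\rangle\le-b_-\|u_s\|_1+|s|\,|\langle\Delta g,u_s\rangle| .$$

Lemma 2 with $\lambda=b_-/(8|s|)$ gives $E(s)\le\frac4{3\pi}s^2W(\lambda)$. Since $8/(3\pi)<1$, the upper bound in (5) follows.

For the lower bound, note that $b_++s\Delta g-\Delta u_s\ge0$ on all of $\mathbb R^2$. Applying $P_\tau$ and then Plancherel's theorem,

$$\int_0^\infty\!\!\int(-sP_\tau\Delta g-b_+)_+^2\le\int_0^\infty\|P_\tau\Delta u_s\|_2^2\,d\tau=\tfrac12\|\nabla u_s\|_2^2=2\pi E(s).$$

Adding the same inequality for $-s$ completes the proof of (5).

Let $\gamma>2$. By (5) and the boundedness of $W$, the integral $\int E(s)|s|^{-\gamma-1}ds$ is finite exactly when

$$\int_0^\infty\lambda^{\gamma-3}W(\lambda)\,d\lambda=\frac2{\gamma(\gamma-1)(\gamma-2)}\int_0^\infty\|\Delta P_\tau g\|_\gamma^\gamma\,d\tau\tag{14}$$

is finite. By the heat-semigroup characterization of Sobolev–Slobodeckij spaces [16, §§2.5.1–2.5.2], a function $g\in L^\gamma$ makes the last integral finite if and only if $g\in W^{2-2/\gamma,\gamma}(\mathbb R^2)$. This is equivalent to (3), because $g=\chi f$ and $f-g$ is smooth near $\Sigma$.

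Since $W$ is monotone, finiteness of (14) implies $W(\lambda)=O(\lambda^{2-\gamma})$, hence $E=O(|s|^\gamma)$. Conversely, $E=O(|s|^\gamma)$ implies (3) for all exponents in $(2,\gamma)$. In every case $E=O(s^2)$. So

$$\gamma(f)=\sup\{\gamma:E=O(|s|^\gamma)\},$$

and the order of $J$ is at least $\gamma(f)$.

Suppose the order is larger. Then $E$ equals a polynomial up to $O(|s|^\gamma)$ for some $\gamma>\gamma(f)$, while $E$ itself is not $O(|s|^\gamma)$. Thus $E\sim cs^k$ with $c\ne0$ and an integer $k$, which must equal $\gamma(f)$. Since $E\ge0$, the integer $k$ is even and $E>0$ on both sides of $0$. But if $\Delta f$ is bounded on one side, then $F_s\ge0$, and hence $E(s)=0$, for small $s$ of one sign. This proves the last assertion. ∎

*5. Cones: proof of Theorem 2(a) and (c).* For $b,L>0$, the barrier $v=\frac b4(2L/b-r)_+^2$ satisfies

$$\Delta v=(b-L/r)1_{r<2L/b}\le b-L/r .$$

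By comparison, $Y_\omega$ is supported in $r\le\sup|\omega|$. By (10) it is therefore independent of the disk.

Under the hypotheses of Theorem 2 we have $|\Delta f|\le L/r$ on $D$ for some $L$, where $r$ is the distance to the nearest tip. A sum of barriers confines $u_s$ to the disks of radius $2L|s|/b_-$ about the $a_j$.

Fix a tip $a$, with profile $\omega$, and put $b=\Delta V(a)=2\pi\rho(a)$. On a fixed disk of radius larger than $2L/b_-$, the function $s^{-2}u_s(a+|s|y)$ solves (10) with source $F_s(a+|s|y)$. As $s\to0^\pm$, this source tends to $b\pm\omega/|y|$ in $L^{3/2}$, hence in $H^{-1}$. So the solutions converge in $H^1$ to $(2/b)Y_{\mp\omega}(by/2)$. The Dirichlet integral of the limit is $\frac\pi6(2/b)^2\mathcal C(\mp\omega)$. With (11), this proves (7).

The minimum of (6) for $F=2-\omega/r$ is $-\frac\pi{12}\mathcal C(\omega)$. The radial trial function $\frac12(\bar\omega-r)_+^2$ gives the value $-\frac\pi{12}\bar\omega^4$. By (10), it is the minimizer exactly when $\omega=\bar\omega$ a.e.

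Now let $e(x)=\sqrt{x\cdot Mx}$ and $T=\operatorname{tr}M$, so that $\Delta(e^2)=2T$ and $\Delta e\le T/e$. The function $Y=T^{-1}(T/2-e)_+^2$ satisfies $\Delta Y=2-\Delta e$ in the ellipse $e<T/2$, and $2-\Delta e\ge0$ outside it. Thus $Y$ solves (10). The substitution $z=M^{1/2}x$ gives $\int|\nabla Y|^2=\frac\pi6(T/2)^3/\sqrt{\det M}$. ∎

*6. The two branches: proof of Theorem 2(b).* Here $\Delta f$ is bounded below, so $E(s)=0$ for small $s\ge0$. It suffices to show that $E(-\sigma)/\sigma^4$, defined for small $\sigma>0$, extends analytically to $\sigma=0$. Then (a) and (c) give (8).

Fix a tip and write $f(a+re^{i\theta})=f(a)+rh(r,\theta)$ with $h$ analytic. Then $\omega=(h+\partial_\theta^2h)|_{r=0}$ is analytic. We first prove that the limiting hole $O=\{Y>0\}$, where $Y=Y_\omega$, is bounded by an analytic Jordan curve. The argument is the classical one of directional monotonicity [17].

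Put $F=2-\omega/r$. The Lewy–Stampacchia inequality [10] gives $0\le F-\Delta Y\le F_+\le2$. Hence $Y+rh(0,\theta)$ has bounded Laplacian. So $Y$ is Lipschitz, and it is $C^1$ away from the origin.

On $\{r<\omega(\theta)/2\}$ the function $Y$ is strictly superharmonic, hence positive. It is also positive on the boundary of this set. At a zero there its gradient would vanish, contradicting Hopf's lemma. Thus $0\in O$, and $F$ has a positive lower bound outside $O$.

Choose $\kappa_0>0$ with $\kappa_0|\omega'|\le\omega$. For $|\kappa|\le\kappa_0$, put $Z=2Y-r\partial_rY+\kappa\,\partial_\theta Y$. In $O\setminus\{0\}$,

$$\Delta Z=-r\partial_rF+\kappa\,\partial_\theta F=-\frac{\omega+\kappa\omega'}r\le0 .$$

Moreover $Z$ is continuous, vanishes outside $O$, and $Z(0)=2Y(0)>0$. So $Z\ge0$. With $r=e^t$, this reads $(\partial_t-\kappa\partial_\theta)(e^{-2t}Y)\le0$ for all $|\kappa|\le\kappa_0$. Hence $O=\{r<R(\theta)\}$ with $\log R$ Lipschitz.

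In particular, $\{Y=0\}$ has positive density at every point of $\partial O$. At such a point, if the source is positive and analytic nearby, the free boundary is analytic. This is the theorem of Caffarelli [18] combined with that of Kinderlehrer and Nirenberg [19]. So $\partial O$ is an analytic Jordan curve.

Let $Y^*(y)=(2/b)Y(by/2)$ and $\Omega=\{Y^*>0\}$. Define

$$Q_\sigma(y)=\frac{V(a+\sigma y)-V(a)-\sigma\nabla V(a)\cdot y}{\sigma^2}-|y|\,h(\sigma|y|,\theta).$$

This is analytic in $(\sigma,|y|,\theta)$ for small $\sigma$ and bounded $|y|$. For $\sigma>0$ we have $\Delta Q_\sigma(y)=F_{-\sigma}(a+\sigma y)$, and $\Delta Q_0=b-\omega/|y|$. The function $w^*=Q_0-Y^*$ is harmonic in $\Omega$ with analytic boundary values, so it continues across $\partial\Omega$.

Lemma 1 applied to $Q_\sigma-w^*$ yields $\Omega_\sigma$ and $w_\sigma$. Put

$$Y^*_\sigma=(Q_\sigma-w^*-w_\sigma)1_{\Omega_\sigma}.$$

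This function is nonnegative: near $\partial\Omega$ by the lemma, and elsewhere by uniform convergence to $Y^*$. It satisfies $\Delta Y^*_\sigma=1_{\Omega_\sigma}\Delta Q_\sigma$.

For small $\sigma>0$ we also have $F_{-\sigma}\ge0$ outside the holes $a+\sigma\Omega_\sigma$. At distance at least $L\sigma/b_-$ from the tips, this follows from $|\Delta f|\le L/r$. Closer to a tip, $\Delta Q_\sigma$ converges uniformly off the hole to $b-\omega/|y|$, which has a positive lower bound there.

The sum over the tips of $\sigma^2Y^*_\sigma((x-a)/\sigma)$ therefore satisfies (10), and so equals $u_{-\sigma}$. Since $Y^*_\sigma\in H^1_0(\Omega_\sigma)$ is Dirichlet-orthogonal to the harmonic function $w_\sigma$,

$$\frac{4\pi E(-\sigma)}{\sigma^4}=\sum_{\rm tips}\left(\int_{\Omega_\sigma}|\nabla(Q_\sigma-w^*)|^2-\int_{\Omega_\sigma}|\nabla w_\sigma|^2\right).$$

The first integrand is analytic in $(\sigma,|y|,\theta)$, including at $|y|=0$. Its integral is an integral over $\Omega$ plus a collar term, and both are analytic in $\sigma$. The second integral is analytic in $\sigma$ by Lemma 1, after the change of variables $\Phi_\sigma$. ∎

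***The integrable case $\beta=2$.*** The jump (8) does not force the rescaled fourth cumulant to behave irregularly. Take $V=|x|^2/2$, $f=|x|$ and $\beta=2$. As observed in [2], Kostlan's theorem [20] gives $N^6\kappa_4(A_N)=\sum_{k\le N}\kappa_4(\xi_k)$, where $\xi_k^2$ has the Gamma law of parameter $k$. Let

$$v_k=\operatorname{var}\xi_k=k-\frac{\Gamma(k+\frac12)^2}{\Gamma(k)^2}=\frac14-\frac1{32k}-\frac1{128k^2}+O(k^{-3}).$$

The first four moments of $\xi_k$ give

$$\kappa_4(\xi_k)=(4k+2)v_k-6v_k^2-k=O(k^{-2}).$$

Hence $N^6\kappa_4(A_N)$ converges. This corrects the numerical observation in [2] that it does not. Their formula for $J$ is unaffected.

***Role of the change of topology.*** The opening of a hole neither guarantees a transition nor determines its order. Two examples show this.

Take $V=r^2/2$ and $f=r\cos3\theta$, so that $F_s=2+s\omega/r$ with $\omega=-8\cos3\theta$. For small $s\neq0$, the scaling of step 5 is exact: $u_s(x)=s^2Y_{-\operatorname{sgn}(s)\omega}(x/|s|)$. Since $F_s$ takes negative values, $u_s\not\equiv0$. Thus the nonempty open set $\{u_s>0\}$ is free of charge and surrounded by plasma. A rotation by $\pi$ shows that $\mathcal C(-\omega)=\mathcal C(\omega)$. So $E(s)=\mathcal C(\omega)s^4/24$ on both sides, and $J$ is analytic at $0$. Here $\gamma(f)=4$, so the exception for even integers in Theorem 1 cannot be dropped.

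Next, let $V$ satisfy (V) with $0\in D$. Take $f=\chi_0\|x\|_q$ with $1\le q<2$, where $0\le\chi_0\in C_c^\infty(D)$ equals $1$ near $0$. Since norms are convex and Lipschitz, $\Delta f$ is bounded below.

Near a nonzero point of the first axis, $\|x\|_q$ equals $q^{-1}|x_1|^{1-q}|x_2|^q$ plus a $C^{1,1}$ function. It lies in $W^{2-2/\gamma,\gamma}$ there exactly when $2-2/\gamma<q+1/\gamma$, that is, when $\gamma<3/(2-q)$. The second axis is the same. For such $\gamma$, the dyadic piece of $f$ at distance $2^{-k}$ from the origin has seminorm proportional to $2^{-k(4/\gamma-1)}$. These seminorms are summable for $\gamma<4$, while for $\gamma\ge4$ disjoint annuli make (3) diverge. By Theorem 1, the order is

$$\min\Big\{4,\ \frac3{2-q}\Big\}.$$

This localized mean $\ell^q$ distance has order three at $q=1$ and reaches order four at $q=5/4$.

***Conclusions.*** Under (V) and (F), the singular part of $J$ at the ground state is the energy of an obstacle problem in the bulk. Its rate of vanishing is set by the Sobolev regularity of the observable, independently of the potential and the temperature. For the cones of Theorem 2(b), the fourth-order transition of [2] is universal, and its amplitude is the local quantity (8).

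These results concern small $s$, after the limit $N\to\infty$. They do not cover observables that are singular on the edge of the droplet, where the two terms of (11) no longer separate. The rounding of the transition at finite $N$ for general $\beta$ is also left open.
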